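\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\innp}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\defi}{:=}
\newcommand{\cn}[1]{\text{\textcircled{\scriptsize #1}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimistic Frank-Wolfe in One Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the primal-dual convergence theorem
of Mart\'inez-Rubio and Pokutta for optimistic Frank-Wolfe algorithms, with
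the same constants. The point returned by the oracle nearly maximizes the
regularized gap function, and the newest summand of that function vanishes at
this point. These two facts form a single recursion that covers both update
rules. It replaces the two regret theorems and the mirror lemma of the
original analysis. The original statement allows more freedom than its proof
supports. We make the needed qualifications explicit, and show by
one-dimensional examples that the statement is false without them.
\end{abstract}

\section{Introduction}

This paper concerns the constrained problem
\[
  \min_{x\in\X} f(x),
\]
with a convex, $L$-smooth objective $f$ and a compact convex domain $\X$ of
diameter $D$. The Frank-Wolfe (FW) method \citep{fw56,lp66} reaches accuracy
$O(LD^2/t)$ in $t$ iterations, and it accesses $\X$ only through a linear
minimization oracle. Its heavy-ball version \citep{li21} gives the oracle a
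weighted sum of all the gradients seen so far. \citet{mp25} add to this sum a
guess of the next gradient, and they allow a convex regularizer. They propose
two update rules, modeled on optimistic follow-the-regularized-leader (FTRL)
and optimistic mirror descent (MD). Their main result, Theorem~3.1, bounds a
primal-dual gap for either rule by $4LD^2/(t+1)$ plus a regularization term of
order $t^{-2}$.\footnote{All numbering and all comments on that work refer to
the arXiv version of early 2025. We have not compared it with the full text of
the ICLR 2026 version.}

Their proof goes through online learning. A chain of interpolating identities
converts optimization error into regret. The regret is bounded once for FTRL
(Theorem~B.1 and Corollary~B.2) and once more for MD (Lemma~B.3 and
Theorem~B.4). Lipschitz continuity of the gradient then turns these bounds
into a rate. We argue directly instead. An FW step is so short that the
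guessed gradient is almost correct. The guess can therefore be treated as a
small oracle error, and it needs no regret analysis of its own.

\subsection*{Contribution}

\paragraph{One Recursion for Both Rules}
We derive the rate from the recursion $P_t(u)\le P_{t-1}(v_t)+4LD^2$, where
$P_t$ is a regularized gap function, $v_t$ is the oracle's answer and $u$ is
any feasible point. There is no regret decomposition, no mirror lemma and no
telescoping of Bregman divergences. The objective enters only through the
inequalities that define convexity and smoothness. The complete proof,
in Appendix~\ref{app:main}, consists of three short chains of inequalities and
invokes no outside result.

\paragraph{Scope of the Theorem}
The original algorithm leaves an auxiliary point and a subgradient free, while
the original proof uses one inequality about each. We assume exactly these two
inequalities, which hold automatically for the standard choices. The original
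analysis also uses two different definitions of the gap, and we prove a bound
that addresses both. Section~\ref{sec:scope} shows that these qualifications
cannot be omitted. It also recovers guarantees for general auxiliary points
and for line search.

\subsection*{Related Work}

The only earlier proof of the theorem that we know is that of \citet{mp25}.
Primal-dual analyses of FW methods by accumulated linear models appear in
\citet{nes18a}, \citet{do19} and \citet{li21}. \citet{jaggi13} showed that FW
tolerates oracle errors proportional to the step size, which is the size of
error that arises here. Regret bounds for optimistic methods are given by
\citet{rs13}; see also \citet{orabona19} and \citet{wal24}. Recently,
\citet{pethick26} analyzed optimistic dual averaging with averaged iterates.
Their regret lemma needs a strongly convex regularizer, so it does not cover a
linear minimization oracle.

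The individual devices in our proof are known. The inequality between
optimization error and regret is the anytime online-to-batch conversion of
\citet{ns15} and \citet{cutkosky19}. We reprove it in one line with a
comparison point familiar from accelerated methods \citep{tseng08}. Our
recursion is the be-the-leader induction \citep{kv05}, run with an approximate
leader. Writing constrained MD as FTRL with normal vectors added to the losses
is an idea of \citet{mcmahan17}. Our condition on subgradients is the one by
which \citet{jkm19} unify MD and dual averaging. The three-point identity is
from \citet{ct93}. What we contribute is the short route to the theorem that
results from combining them.

\section{Preliminaries and Groundwork}

Let $\X\subset\R^d$ be compact and convex, with diameter $D$ in a norm
$\norm{\cdot}$. Let $f$ be differentiable on a neighborhood of $\X$. For
$L>0$, we call $f$ convex and $L$-smooth in $\X$ if
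\begin{equation}\label{eq:smooth}
  0\le D_f(x,y)\defi f(x)-f(y)-\innp{\nabla f(y),x-y}\le\frac L2\norm{x-y}^2
  \qquad\text{for all }x,y\in\X.
\end{equation}
We write $x^\ast$ for a minimizer of $f$ on $\X$. The regularizer
$\psi:\X\to\R$ is closed, convex and subdifferentiable in $\X$. Here
$\phi\in\partial\psi(y)$ means that
\[
  D_\psi(x,y;\phi)\defi\psi(x)-\psi(y)-\innp{\phi,x-y}\ge0
  \qquad\text{for all }x\in\X.
\]
Equivalently, $y$ minimizes $\psi-\innp{\phi,\cdot}$ on $\X$. The usual FW
setting is $\psi=0$.

We use the weights $a_t=2t$ and $A_t=\sum_{i=1}^ta_i=t(t+1)$, so that
$a_0=A_0=0$, and the step sizes $\gamma_t=a_t/A_t$ for $t\ge1$. Given iterates
$x_i$ and oracle answers $v_i$, the \emph{gap function} is
\begin{equation}\label{eq:R}
  R_t(u)\defi\sum_{i=1}^ta_i\innp{\nabla f(x_i),v_i-u}.
\end{equation}
In the language of online learning, this is the regret against $u$. Its last
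summand vanishes at $u=v_t$, so $R_t(v_t)=R_{t-1}(v_t)$.

\section{A Direct Analysis of Optimistic Frank-Wolfe}

This section recalls the method, explains the idea of the proof and states the
theorem. Algorithm~\ref{alg} is Algorithm~2 of \citet{mp25}. We have written
its FTRL rule using the telescoping identity
\begin{equation}\label{eq:c}
  \sum_{i=1}^tc_i=\sum_{i=1}^{t-1}a_i\nabla f(x_i)+a_tg_t
  =\sum_{i=1}^{t}a_i\nabla f(x_i)-e_t,
  \qquad e_t\defi a_t(\nabla f(x_t)-g_t).
\end{equation}

\begin{algorithm}[ht]
\caption{Optimistic FW \citep{mp25}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $f$, $\psi$, a point $x_0=v_0\in\X$, and one of the rules FTRL and MD.
  Set $g_0=0$.
\FOR{$t=1,2,\dots$}
  \STATE $g_t\gets\nabla f(x_{t-1})$ and
    $c_t\gets a_{t-1}(\nabla f(x_{t-1})-g_{t-1})+a_tg_t$
  \STATE FTRL rule:
    $v_t\in\argmin_{v\in\X}\{\innp{c_1+\dots+c_t,v}+\psi(v)\}$
  \STATE MD rule:
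    $v_t\in\argmin_{v\in\X}\{\innp{c_t,v}+D_\psi(v,v_{t-1};\phi_{t-1})\}$,
    where $\phi_{t-1}\in\partial\psi(v_{t-1})$
  \STATE pick $y_{t-1}\in\X$ with $f(y_{t-1})\le f(x_{t-1})$
  \STATE $x_t\gets(1-\gamma_t)y_{t-1}+\gamma_tv_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To see the idea, take the FTRL rule with $\psi=0$. If the guess $g_t$ were
exact, then $v_t$ would maximize $R_t$ by \eqref{eq:c}. We would get
\[
  \max_{\X}R_t=R_t(v_t)=R_{t-1}(v_t)\le\max_{\X}R_{t-1}.
\]
In reality the guess is a gradient taken within distance $\gamma_tD$ of $x_t$.
As a result, $v_t$ misses the maximum by at most $a_t\gamma_tLD^2\le4LD^2$.
The maximum of $R_t$ thus grows by at most $4LD^2$ per iteration, and dividing
by $A_t$ gives the rate. A regularizer is simply subtracted from $R_t$. The MD
rule only adds further summands, of which the newest again vanishes at $v_t$.

The free choices in the algorithm must satisfy two conditions for all $t\ge1$.
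The first is
\begin{equation}\label{H1}\tag{H1}
  \norm{x_t-x_{t-1}}\le\gamma_tD.
\end{equation}
It holds for the standard choice $y_{t-1}=x_{t-1}$. The original proof uses it
in the fourth step of its final chain of inequalities. The second condition
concerns only the MD rule:
\begin{equation}\label{H2}\tag{H2}
  \innp{n_t,v_t-u}\ge0\quad\text{for all }u\in\X,
  \qquad\text{where }n_t\defi\phi_{t-1}-c_t-\phi_t.
\end{equation}
Once the divergences are expanded, this is the inequality that the original
proof takes from its Lemma~B.3. It holds for both standard choices of
subgradient. One is $\phi_t=\phi_{t-1}-c_t$, which always lies in
$\partial\psi(v_t)$ by the optimality of $v_t$, and which gives $n_t=0$. The
other is $\phi_t=\nabla\psi(v_t)$ for differentiable $\psi$, in which case
\eqref{H2} is the first-order optimality condition for $v_t$.

\begin{theorem}\label{thm}
Let $\X$ be compact and convex with diameter $D$, let $f$ be convex and
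$L$-smooth in $\X$, and let $\psi:\X\to\R$ be closed, convex and
subdifferentiable. Run Algorithm~\ref{alg} subject to \eqref{H1} and, for the
MD rule, \eqref{H2}. Put $h=\psi$ for the FTRL rule and
$h=D_\psi(\cdot,x_0;\phi_0)$ for the MD rule. Then, for all $t\ge1$ and all
$u\in\X$,
\begin{equation}\label{eq:main}
  f(x_t)-f(u)\le\frac{R_t(u)}{A_t}
  \le\frac{h(u)-h(x_1)}{t(t+1)}+\frac{4LD^2}{t+1}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $u=x^\ast$ and
$G_t^{\mathrm{OP}}=R_t(x^\ast)/A_t$ gives the guarantee of
\citet[Theorem~3.1]{mp25}. For the FTRL rule it reads
\begin{equation}\label{eq:orig}
  f(x_t)-f(x^\ast)\le G_t^{\mathrm{OP}}
  \le\frac{\psi(x^\ast)-\psi(x_1)}{t(t+1)}+\frac{4LD^2}{t+1}.
\end{equation}
For the MD rule we have $h(x_1)\ge0$, so the same bound holds with numerator
$D_\psi(x^\ast,x_0;\phi_0)$.

\begin{remark}[The two definitions of the gap]
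The quantity that \citet{mp25} bound in their proof is $R_t(x^\ast)/A_t$.
Just before that proof, they define $G_t^{\mathrm{OP}}$ as the larger,
computable quantity $\max_{u\in\X}R_t(u)/A_t$. Since \eqref{eq:main} holds for
every $u$, it covers this definition too. If $h$ is constant, as in the usual
FW setting, the maximum obeys the stated bound $4LD^2/(t+1)$. For general $h$,
the point $x^\ast$ on the right of \eqref{eq:orig} has to be replaced by a
maximizer of $R_t$; see Proposition~\ref{prop:counter}(c).
\end{remark}

\begin{remark}[Other weights]
The values $a_t=2t$ matter only in the last line of the proof. Any positive
weights give $R_t(u)\le h(u)-h(x_1)+LD^2\sum_{i\le t}a_i^2/A_i$. For
$a_t=t^k$ with fixed $k\ge1$, the regularization term in the rate decays like
$t^{-k-1}$ and the other term remains $O(LD^2/t)$, as in the original work.
\end{remark}

\section{The Free Choices in the Algorithm}\label{sec:scope}

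Nothing in this section is needed for Theorem~\ref{thm}, and its proofs are in
Appendix~\ref{app:scope}. We first show that the original statement is false
when it is read without the qualifications above.

\begin{proposition}\label{prop:counter}
Let $\X=[-1,1]$ and $f(x)=x^2/2$. In each of the following cases there are a
regularizer and a run of Algorithm~\ref{alg} that violate \eqref{eq:orig} or
its MD counterpart:
\begin{enumerate}
\item[(a)] condition \eqref{H1} is dropped;
\item[(b)] condition \eqref{H2} is dropped;
\item[(c)] $G_t^{\mathrm{OP}}$ is taken to be $\max_{u\in\X}R_t(u)/A_t$ and
  $\psi$ is not constant.
\end{enumerate}
\end{proposition}

The purpose of $y_{t-1}$ is to accommodate heuristics such as line search, and
these may violate \eqref{H1}. The same recursion handles them in two ways.

\begin{proposition}\label{prop:heur}
Keep all the assumptions of Theorem~\ref{thm} except \eqref{H1}.
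\begin{enumerate}
\item[(a)] If $y_{t-1}$ is picked before $v_t$ and the guess is changed to
  $g_t=\nabla f(y_{t-1})$, then \eqref{eq:main} holds.
\item[(b)] Keep $g_t=\nabla f(x_{t-1})$, and suppose that $f$ is convex and
  $L$-smooth in all of $\R^d$. If each $y_{t-1}$ minimizes $f$ on a convex
  subset of $\X$ containing $x_{t-1}$, such as the segment $[x_{t-1},v_t]$,
  then
  \[
    f(x_t)-f(x^\ast)\le\frac{h(x^\ast)-h(x_1)}{t(t+1)}+\frac{6LD^2}{t+1}.
  \]
\end{enumerate}
\end{proposition}

Part (b) concerns only the primal gap. We do not know whether \eqref{eq:main}
itself holds for exact line search with the original guess.

\appendix

\section{Proof of the Convergence Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $t\ge1$ and $u\in\X$, let $z=(1-\gamma_t)y_{t-1}+\gamma_tu\in\X$. This is
the point that the algorithm would reach if the oracle returned $u$. It
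satisfies $a_t(v_t-u)=A_t(x_t-z)$, and hence $\norm{x_t-z}\le\gamma_tD$.

\medskip\noindent\emph{Convexity.}
Using convexity twice, together with $f(y_{t-1})\le f(x_{t-1})$, we get
\[
  a_t\innp{\nabla f(x_t),v_t-u}\ge A_t\bigl(f(x_t)-f(z)\bigr)
  \ge A_tf(x_t)-A_{t-1}f(x_{t-1})-a_tf(u).
\]
Summing over the iterations gives the first inequality of \eqref{eq:main}.

\medskip\noindent\emph{Smoothness.}
We have
\begin{equation}\label{eq:err}
\begin{aligned}
  \innp{e_t,v_t-u}
  &=A_t\innp{\nabla f(x_t)-\nabla f(x_{t-1}),x_t-z}\\
  &\overset{\cn1}{=}A_t\bigl(D_f(z,x_t)+D_f(x_t,x_{t-1})-D_f(z,x_{t-1})\bigr)
  \overset{\cn2}{\le}A_t\gamma_t^2LD^2=:E_t.
\end{aligned}
\end{equation}
Here $\cn1$ follows by expanding $D_f$, and $\cn2$ follows from
\eqref{eq:smooth}, \eqref{H1} and $\norm{x_t-z}\le\gamma_tD$.

\medskip\noindent\emph{Recursion.}
Set $n_i=0$ for the FTRL rule. Under either rule, $v_t$ minimizes
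$h+\innp{\sum_{i\le t}(c_i+n_i),\cdot}$ on $\X$. For FTRL this is the
definition of $v_t$. For MD the sum equals $\phi_0-\phi_t$, so the claim is
just $\phi_t\in\partial\psi(v_t)$. Define
\[
  P_t(u)\defi R_t(u)-h(u)+\sum_{i=1}^t\innp{n_i,v_i-u}.
\]
By \eqref{eq:c}, the function that $v_t$ minimizes is $-P_t-\innp{e_t,\cdot}$,
up to a constant. Therefore, for all $u\in\X$,
\begin{equation}\label{eq:rec}
  P_t(u)\le P_t(v_t)+\innp{e_t,v_t-u}\overset{\cn3}{\le}P_{t-1}(v_t)+E_t.
\end{equation}
In $\cn3$ we used \eqref{eq:err} and the fact that the summands of $P_t$ with
index $t$ vanish at $v_t$. Now apply \eqref{eq:rec} at time $t-1$ with
$u=v_t$, and continue down to time $1$. Since $P_0=-h$ and $v_1=x_1$, we obtain
\[
  R_t(u)-h(u)\le P_t(u)\le-h(x_1)+\sum_{i=1}^tE_i,
\]
where the first inequality is \eqref{H2}. Finally,
$E_i=\frac{4i}{i+1}LD^2\le4LD^2$. Dividing by $A_t=t(t+1)$ gives the second
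inequality of \eqref{eq:main}.
\end{proof}

\section{Proofs for the Free Choices}\label{app:scope}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Here $L=1$, $D=2$ and $x^\ast=0$, so $4LD^2=16$.

(a) Take $\psi=0$ and $x_0=1$, and use either rule, with $\phi_t=0$ for MD.
Every subproblem is linear, so we may take $v_t\in\{-1,1\}$. Choose
$y_{t-1}=v_t$, which gives $x_t=v_t$. This choice is allowed, because
$f(y_{t-1})=1/2=f(x_{t-1})$. Then $f(x_t)-f(x^\ast)=1/2$, which exceeds the
claimed bound $16/(t+1)$ for $t\ge32$.

(b) Use the MD rule with $\psi=0$, $x_0=1$, $\phi_0=0$ and $y_t=x_t$. Since
$c_1=2$, we have $x_1=v_1=-1$. Suppose that $t\ge2$ and $x_{t-1}=v_{t-1}=-1$.
As $\partial\psi(-1)=(-\infty,0]$, we may choose $\phi_{t-1}=-|c_t|-1$. The
subproblem then has slope $c_t-\phi_{t-1}>0$, so $x_t=v_t=-1$. The error is
again $1/2$ for all $t$, and the claimed bound is again $16/(t+1)$.

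(c) Let $T=64$. Use the FTRL rule with $\psi(x)=A_T|x-1/2|$, $x_0=1/2$ and
$y_t=x_t$. If $t\le T$ and all earlier iterates equal $1/2$, then $v_t$
minimizes $A_tv/2+A_T|v-1/2|$, so $x_t=v_t=1/2$. Hence $R_T(-1)/A_T=3/4$,
whereas the right side of \eqref{eq:orig} is $1/2+16/65<3/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heur}]
(a) The value of $g_t$ and condition \eqref{H1} were used only in
\eqref{eq:err}. Replace $x_{t-1}$ there by $y_{t-1}$, and use
$\norm{x_t-y_{t-1}}=\gamma_t\norm{v_t-y_{t-1}}\le\gamma_tD$.

(b) Put $s_t=A_{t-1}\bigl(D_f(x_{t-1},y_{t-1})+D_f(y_{t-1},x_t)\bigr)$.
Optimality of $y_{t-1}$ gives
$\innp{\nabla f(y_{t-1}),x_{t-1}-y_{t-1}}\ge0$, that is,
$f(y_{t-1})\le f(x_{t-1})-D_f(x_{t-1},y_{t-1})$. Since
$a_t(v_t-x_t)=A_{t-1}(x_t-y_{t-1})$, we get
\begin{align*}
  a_t\innp{\nabla f(x_t),v_t-u}
  &=A_{t-1}\bigl(f(x_t)-f(y_{t-1})+D_f(y_{t-1},x_t)\bigr)
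    +a_t\innp{\nabla f(x_t),x_t-u}\\
  &\ge A_tf(x_t)-A_{t-1}f(x_{t-1})-a_tf(u)+s_t.
\end{align*}
Summing yields
\begin{equation}\label{eq:slack}
  A_t\bigl(f(x_t)-f(u)\bigr)\le R_t(u)-\sum_{i=1}^ts_i.
\end{equation}
A function that is convex and $L$-smooth in $\R^d$ satisfies
$D_f(x,y)\ge\frac1{2L}\norm{\nabla f(x)-\nabla f(y)}_\ast^2$ for all $x,y$,
where $\norm{\cdot}_\ast$ is the dual norm \citep[Theorem~2.1.5]{nes18b}. Let
$\delta_t=\norm{\nabla f(x_t)-\nabla f(x_{t-1})}_\ast$. The triangle
inequality and $(p+q)^2\le2p^2+2q^2$ then give
$s_t\ge A_{t-1}\delta_t^2/(4L)$. By Young's inequality, for $t\ge2$ and all
$u\in\X$,
\[
  \innp{e_t,v_t-u}\le a_t\delta_tD
  \le s_t+\frac{a_t^2}{A_{t-1}}LD^2=s_t+\frac{4t}{t-1}LD^2.
\]
For $t=1$, condition \eqref{H1} holds because $\gamma_1=1$, so \eqref{eq:err}
gives the bound $2LD^2$. Run the recursion \eqref{eq:rec} with these bounds in
place of $E_t$. The coefficient of $LD^2$ is $2$ for $t=1$, it is $8$ for
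$t=2$, and it is at most $6$ afterwards. Hence
\[
  R_t(u)\le h(u)-h(x_1)+\sum_{i=1}^ts_i+6tLD^2.
\]
Combining this with \eqref{eq:slack} at $u=x^\ast$ proves the claim.
\end{proof}

\end{document}
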